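# Multilevel Markov chain Monte Carlo for Gamma random fields without regularisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bayesian inference of a Gamma random field, modelling the Young's modulus of a 2D clamped beam, from high-resolution edge displacements. The existing analysis of multilevel Markov chain Monte Carlo (MCMC) for this problem adds a small term to the field to keep it away from zero. We ask whether this term can be dropped. Without it, the displacement has a power-law tail with exponent $\kappa/\sigma^2$, where $\kappa$ is the shape parameter and $\sigma^2$ the variance of the underlying Gaussian field. All strong discretisation errors of higher order are infinite. We prove that the posterior and the multilevel corrections nevertheless converge at the rates known for the regularised field. This holds for all $\kappa$ and $\sigma$, uniformly in the regularisation parameter and the number of observations. The main step is a bound on the relative discretisation error that needs no moments of the solution.

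## 1. Introduction

In a Bayesian inverse problem, a parameter $\vartheta$ is inferred from data
$$u^{\rm obs}=\mathcal F(\vartheta)+\eta,$$
where $\mathcal F$ is a forward model and $\eta$ is noise. When $\mathcal F$ involves a PDE, the posterior can only be sampled after discretisation. Multilevel MCMC [2] spreads this work over a hierarchy of discretisations, and its cost depends on how quickly the posteriors in the hierarchy approach each other.

Vanmechelen, Lombaert and Samaey [1] extended this method to high-resolution data and applied it to a clamped beam. Their Young's modulus is based on a Gamma transformation $T_0(g)$ of a Gaussian field $g$. Since $T_0(g)$ comes too close to zero for their analysis, they replace it by
$$T_\varphi(g)=T_0(g)+\varphi\,\frac{e^g}{1+e^g},\qquad\varphi>0,$$
and point out that the bounds they need fail at $\varphi=0$. This leaves open whether the method itself deteriorates as $\varphi\to0$.

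The convergence rates known to us rest on integrability under the prior. For log-normal fields the solution has all moments [3, 4]. Moment bounds are also the basis of the results for Lévy fields [6] and Besov random tree priors [7]. Soize [5] obtains square-integrable solutions for fields built from Gamma variables by restricting their dispersion. General stability estimates for posteriors assume an integrable log-likelihood [9, Theorem 8], or balance its growth against the tails of the prior [8]. One could discard the event on which the coefficient is small. However, the usual error constants contain negative powers of its minimum, so the resulting rate tends to zero with $\kappa/\sigma^2$.

This paper shows that the loss of integrability is real, and that it does not affect the rates. At $\varphi=0$, the error in the displacement has an infinite $p$-th moment on every level when $p>\kappa/\sigma^2$ (Theorem 4.3). The values $\kappa=2.5$ and $\sigma=2$ used in [1] give the threshold $5/8$, so even the mean error is infinite. Nevertheless, for mesh width $h_\ell$, $M_\ell$ Karhunen–Loève (KL) modes and Matérn smoothness $\nu$, the posteriors satisfy
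$$d_{\rm TV}(\pi,\pi_\ell)\lesssim\big(h_\ell+M_\ell^{-\nu/2}\big)^{1-\delta}\qquad\text{for all }\delta>0,$$
uniformly in $\varphi\in[0,1]$. The bias, the rejection rate and the variance of the corrections obey the same bound (Theorem 4.11).

The reason is as follows. The error in an observation is bounded by a sum of products of a local strain and a local dual stress. These products can be enormous. When one of them is large, however, the observation reacts strongly to a smooth local change of $g$, and so it is unlikely to be small. This bounds the *relative* error (Theorem 4.10), which suffices because the likelihood suppresses large displacements.

The idea that Gaussian randomness makes ill-conditioning unlikely comes from smoothed analysis [11]. We also use oscillating perturbations as in small-amplitude homogenisation [12], superapproximation [13], and the difference quotient method of [14].

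Section 2 describes the model and Section 3 the multilevel method. Section 4 contains the results and their proofs.

## 2. Model setup

### 2.1. Forward problem

Let $D=(0,L_1)\times(0,L_2)$. The vertical sides $\Gamma_0$ are clamped, and $\Gamma$ denotes the horizontal sides. Put $V=\{v\in H^1(D)^2:v|_{\Gamma_0}=0\}$, and write $e(v)$ for the symmetric gradient. The elasticity tensor for unit Young's modulus is $\mathbb CS=\tilde\lambda\operatorname{tr}(S)I+2\tilde\mu S$, with $\tilde\mu>0$ and $\tilde\lambda+\tilde\mu>0$.

Symmetric matrices carry the inner product $(S,S')=\mathbb CS:S'$. The corresponding $L^2(D)$ inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_B$ is the $L^2$ norm over $B\subset D$. For a Young's modulus $a$ and a load $\Phi\in V^*$, let $z_\Phi\in V$ solve
$$b_a(z_\Phi,v):=\langle a\,e(z_\Phi),e(v)\rangle=\Phi(v)\qquad\text{for all }v\in V.$$
The displacement is $u=z_F$, where
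$$F(v)=\int_Df\cdot v+\int_\Gamma f_\Gamma\cdot v,\qquad F\ne0.$$
The body force $f$ is constant, and the line load $f_\Gamma$ is piecewise constant with finitely many pieces. We discretise with bilinear elements $V_h\subset V$ on uniform rectangular meshes of width $h$ and bounded aspect ratio.

### 2.2. High-resolution observations

Divide $\Gamma$ into $N$ pixels of equal length $h_{\rm px}$, and let $\Pi$ be the $L^2(\Gamma)$ projection onto pixelwise constant functions. The data $u^{\rm obs}$ are a noisy version of $\Pi u$. We use the norm $\|v\|_\Gamma^2=|\Gamma|^{-1}\int_\Gamma|v|^2$, with inner product $(\cdot,\cdot)_\Gamma$. The likelihood, with the scaling by $1/N$ of [1], is then
$$\mathcal L=\Psi(\Pi u),\qquad\Psi(o)=\exp\big(-\|u^{\rm obs}-o\|_\Gamma^2/(2\sigma_F^2)\big).$$

**Remark 2.1.** The experiments in [1] use nodal values, while the analysis there assumes bounded linear functionals. Pixel averages are bounded on $V$ and allow arbitrarily fine resolution.

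### 2.3. Karhunen–Loève representation

Let $g$ be a centred Gaussian field with Matérn covariance, possibly after a linear change of coordinates, with variance $\sigma^2$ and smoothness $\nu\ge1$. Let $g_M$ be its KL expansion truncated after $M$ terms. We use the following standard facts [15, 16].

- The Cameron–Martin space is $H^{\nu+1}(D)$, with an equivalent norm.
- The KL eigenvalues satisfy $\lambda_m\lesssim m^{-\nu-1}$.
- For each $t<1$, the Hölder norm $\|g\|_{C^t}$ has a Gaussian tail.

The Young's modulus is $a=T(g)$. We assume that $\tau=\log T\in C^3(\mathbb R)$ satisfies $\tau'>0$ and
$$|\tau(\zeta)|\le C_T(1+\zeta^2),\qquad\frac1{\tau'(\zeta)}+\sum_{j=1}^3|\tau^{(j)}(\zeta)|\le C_T(1+|\zeta|)^{C_T}.\tag{2.1}$$
The Gamma transformation $T_0$ is the increasing map that sends the standard normal law to the Gamma law with shape $\kappa$ and scale $\mu$.

Constants hidden in $\lesssim$ never depend on the discretisation or on $N$. They depend on $T$ only through $C_T$, and on the data only through $\sigma_F$ and an upper bound for $\|u^{\rm obs}\|_\Gamma$.

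## 3. Multilevel Markov chain Monte Carlo with level-dependent data

On level $\ell$, the coefficient $a_\ell$ is $T(g_{M_\ell})$, evaluated either exactly or at element midpoints. The finite element solution is $u_\ell\in V_{h_\ell}$. We assume that $h_\ell$ decreases and $M_\ell$ increases, and put
$$\Delta_\ell=h_\ell+M_\ell^{-\nu/2}.$$

A *coarsening* of $\Pi$ is the projection obtained by averaging over equal blocks of consecutive pixels. Level $\ell$ uses a coarsening $\Pi_\ell$ that either equals $\Pi$ or has blocks of length $\lesssim h_\ell$. By orthogonality, the scaled likelihood of [1] with locally averaged data is a constant multiple of
$$\mathcal L_\ell=\Psi(\Pi_\ell u_\ell).$$
Let $\mathbb P$ be the prior on the full sequence of KL coefficients. The posteriors are $d\pi\propto\mathcal L\,d\mathbb P$ and $d\pi_\ell\propto\mathcal L_\ell\,d\mathbb P$.

Given a state $\theta\sim\pi_\ell$, the proposal $\theta'$ takes its first $M_{\ell-1}$ modes from an independent sample of $\pi_{\ell-1}$. Its other modes come from a preconditioned Crank–Nicolson step, which is reversible for the prior. The proposal is accepted with probability
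$$\min\left\{1,\frac{\mathcal L_\ell(\theta')\mathcal L_{\ell-1}(\theta)}{\mathcal L_\ell(\theta)\mathcal L_{\ell-1}(\theta')}\right\}.\tag{3.1}$$
The next state $\theta^+$ again has law $\pi_\ell$. Let $Q_\ell$ be approximations of a quantity of interest $Q$ that depend on the first $M_\ell$ modes. The multilevel correction is $Y_\ell=Q_\ell(\theta^+)-Q_{\ell-1}(\theta')$.

This is the idealised algorithm analysed in [1, 2]. The effect of drawing the coarse samples from a subsampled chain is studied in [10].

## 4. Convergence analysis

Subsection 4.1 shows that strong convergence fails at $\varphi=0$. Subsection 4.2 bounds the error by local quantities, and Subsection 4.3 compares these with the observations. The two are combined in Subsection 4.4 and applied to the multilevel method in Subsection 4.5.

### 4.1. Failure of strong convergence

**Lemma 4.1.** *The maps $T_\varphi$, $0\le\varphi\le1$, satisfy (2.1) with a common constant. Moreover, $\log T_0(\zeta)\sim-\zeta^2/(2\kappa)$ as $\zeta\to-\infty$.*

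*Proof.* For $T=T_0$ we may take $\mu=1$. Then $\int_0^Tx^{\kappa-1}e^{-x}dx=c_\kappa\int_{-\infty}^\zeta e^{-x^2/2}dx$, and differentiation gives
$$\tau'=c_\kappa e^{-\zeta^2/2}T^{-\kappa}e^T,\qquad\tau''=\tau'\big((T-\kappa)\tau'-\zeta\big).$$
As $\zeta\to-\infty$, we have $T^\kappa/\kappa\sim c_\kappa e^{-\zeta^2/2}/|\zeta|$, so $\tau\sim-\zeta^2/(2\kappa)$ and $\tau'\sim|\zeta|/\kappa$. As $\zeta\to\infty$, we have $T^{\kappa-1}e^{-T}\sim c_\kappa e^{-\zeta^2/2}/\zeta$, so $T\sim\zeta^2/2$ and $\tau'\sim2/\zeta$. The second identity now bounds $\tau''$ and $\tau'''$ by polynomials.

The logistic function $S$ satisfies $|S^{(j)}|\lesssim S\le1$, which gives the upper bounds for $T_\varphi$. The lower bound on $T_\varphi'/T_\varphi$ follows from $S'\ge S/2$ for $\zeta\le0$ and $T_\varphi\lesssim T_0$ for $\zeta\ge0$. ∎

The next lemma uses a known interpolation argument, cf. [17].

**Lemma 4.2.** *For all $p<\infty$ and $\delta>0$, we have $(\mathbb E\|g-g_M\|_\infty^p)^{1/p}\lesssim M^{-\nu/2+\delta}$. Moreover, $\sigma_M^2:=\max_{\overline D}\operatorname{Var}g_M<\sigma^2$.*

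*Proof.* Let $\psi$ lie in the Cameron–Martin unit ball of $g-g_M$. Then $\|\psi\|_{L^2}^2\le\lambda_{M+1}$ and $\|\psi\|_{H^{\nu+1}}\lesssim1$. For $\delta<1$, interpolation gives
$$\|\psi\|_{C^\delta}\lesssim\|\psi\|_{H^{1+\delta}}\lesssim M^{-(\nu-\delta)/2}.$$
This bounds the standard deviations of $g-g_M$ and of its Hölder quotients. Kolmogorov's criterion gives the first claim.

If $\operatorname{Var}g_M(x)=\sigma^2$, then all eigenfunctions beyond the $M$-th vanish at $x$. Evaluation at $x$ would then be $L^2$-continuous on $H^{\nu+1}(D)$, which is false. ∎

**Theorem 4.3.** *Let $T=T_0$. As $\lambda\to\infty$, both $\mathbb P(\|u\|_{H^1}>\lambda)$ and $\mathbb P(F(u)>\lambda)$ equal $\lambda^{-\kappa/\sigma^2+o(1)}$. For every level $\ell$ and every $p>\kappa/\sigma^2$,*
$$\mathbb E\|u-u_\ell\|_{H^1}^p=\infty.$$

*Proof.* We have $F(u)\lesssim\|u\|_{H^1}\lesssim1/T_0(-\|g\|_\infty)$. Borell's inequality gives $\mathbb P(\|g\|_\infty>\zeta)\le\exp(-(1+o(1))\zeta^2/(2\sigma^2))$. With Lemma 4.1, this proves the upper bounds.

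For the lower bounds, choose $x_0\in D$ if $f\neq0$. Otherwise choose $x_0$ inside an interval on which $f_\Gamma$ is a nonzero constant. Write $g=g(x_0)\operatorname{Cov}(g(\cdot),g(x_0))/\sigma^2+g^\circ$, where $g^\circ$ is independent of $g(x_0)$. For a large fixed $C$, the event
$$-\zeta-1\le g(x_0)\le-\zeta,\qquad\|g^\circ\|_{C^{1/2}}\le C$$
has probability $\exp(-(1+o(1))\zeta^2/(2\sigma^2))$. On this event, $g\le-\zeta+C'$ within distance $\zeta^{-2}$ of $x_0$. A bump function $v$ of height one on this scale, pointing along the load, has $F(v)\gtrsim\zeta^{-4}$ and $b_a(v,v)\lesssim T_0(C'-\zeta)$. Hence
$$F(u)\ge\frac{F(v)^2}{b_a(v,v)}\ge\exp\big((1+o(1))\zeta^2/(2\kappa)\big),$$
which proves the lower bounds.

The argument for the upper bound also shows that $\|u_\ell\|_{H^1}$ has finite moments of all orders $p<\kappa/\sigma_{M_\ell}^2$. The last claim thus holds for $\kappa/\sigma^2<p<\kappa/\sigma_{M_\ell}^2$, and therefore for all larger $p$. ∎

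### 4.2. Local error estimates

#### 4.2.1. Notation

Let $T$ satisfy (2.1). Fix $s\in(1/4,1/2)$ and $\gamma\in(0,1/2)$. For an accuracy $\varepsilon>0$, put
$$t=s+\tfrac12,\qquad r=\varepsilon^\gamma.$$
Until Theorem 4.10, $\varepsilon$ is small in terms of all fixed parameters. We write $A\lesssim_rB$ if $A\le r^{-C}B$ with an exponent $C$ **that does not depend on $\gamma$**. Such losses will be removed at the end by taking $\gamma$ small.

Choose a constant such that the event $\mathcal G=\{\|g\|_{C^t}\le C\sqrt{\log(1/\varepsilon)}\}$ has probability at least $1-\varepsilon$. By (2.1), there are a constant $K$ and a fixed power $\Lambda$ of $\log(1/\varepsilon)$ such that, on $\mathcal G$,
$$\varepsilon^K\le a\le\varepsilon^{-K},\qquad\|g\|_{C^t}+\frac1{\tau'(\zeta)}+\sum_{j=1}^3|\tau^{(j)}(\zeta)|\le\Lambda\quad\text{for }|\zeta|\le\|g\|_\infty+1.\tag{4.1}$$
On sets of diameter $O(r^{1/2})$, the oscillations of $\tau(g)$, $\tau'(g)$ and $\tau''(g)$ are therefore smaller than any fixed negative power of $\Lambda$. In particular, $a$ is constant there up to a factor $1+o(1)$. All radii below are $O(r^{1/2})$.

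For $y\in\overline D$, let $\square(y,\rho)=y+(-\rho,\rho)^2$ and $B(y,\rho)=D\cap\square(y,\rho)$. This set $B$ is a rectangle with sides between $\rho$ and $2\rho$. By Korn's inequality, for each $v\in V$ there is a rigid motion $v_0$ with
$$\rho^{-1}\|v-v_0\|_{L^2(B)}+\|\nabla(v-v_0)\|_{L^2(B)}\lesssim\|e(v)\|_B.\tag{4.2}$$
If $\overline B$ meets $\Gamma_0$, a whole side of $B$ is clamped and we take $v_0=0$. Thus $\chi(v-v_0)\in V$ for every $\chi\in C_c^\infty(\square(y,\rho))$.

For a bounded family of loads $\mathscr F\subset V^*$, define
$$E(y,\rho)=\|e(u)\|_{B(y,\rho)},\qquad\Sigma_{\mathscr F}(y,\rho)=\sup_{\Phi\in\mathscr F}\|a\,e(z_\Phi)\|_{B(y,\rho)},\qquad|u|_{\mathscr F}=\sup_{\Phi\in\mathscr F}|\Phi(u)|.$$
On $\mathcal G$, energy estimates give
$$E\lesssim\varepsilon^{-K},\qquad\Sigma_{\mathscr F}\lesssim\varepsilon^{-K},\qquad\|u\|_{H^1}\gtrsim\varepsilon^K.\tag{4.3}$$
The observations correspond to the family $\mathscr O=\{(q,\cdot)_\Gamma:q=\Pi q,\ \|q\|_\Gamma\le1\}$, for which $|u|_{\mathscr O}=\|\Pi u\|_\Gamma$.

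Suppose that, on test functions supported in $\square(y,\rho)$, a load $\Phi$ acts as a constant body force $q_0$ plus a line load $q$. We then set
$$[\Phi]_{y,\rho}=\rho^2|q_0|+\rho^{1/2}\|q\|_{L^2(\Gamma\cap\square(y,\rho))}.$$
Otherwise $[\Phi]_{y,\rho}=\infty$. We call $\mathscr F$ *tame* at $(y,\rho)$ if $\sup_{\Phi\in\mathscr F}[\Phi]_{y,\rho}\lesssim\Sigma_{\mathscr F}(y,2\rho)$.

#### 4.2.2. Technical lemmas

**Lemma 4.4.** *The families $\{F\}$ and $\mathscr O$ are tame at every $(y,\rho)$ with $\rho$ small. If $h_{\rm px}\le\rho$ and $\square(y,\rho)$ meets $\Gamma$, then $\Sigma_{\mathscr O}(y,2\rho)\gtrsim\rho^{1/2}$.*

*Proof.* Testing with an interior bump of height one and width comparable to $\rho$ gives $\rho^2|q_0|\lesssim\|a\,e(z_\Phi)\|_{B(y,\rho)}$. Suppose the line load equals a constant $\bar q$ on an interval of length at least $\rho$ that meets $\square(y,\rho)$. A bump on that interval then gives $\rho|\bar q|\lesssim\|a\,e(z_\Phi)\|_{B(y,2\rho)}$. This proves the claim for $F$.

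For $\mathscr O$, we may assume that $\square(y,\rho)$ meets $\Gamma$. Put $l=\max(\rho,h_{\rm px})$. Every $\Phi\in\mathscr O$ has $[\Phi]_{y,\rho}\lesssim\rho\,l^{-1/2}$. Take a normalised constant load on consecutive pixels that meet $\square(y,\rho)$ and have total length between $l$ and $2l$. It gives $\Sigma_{\mathscr O}(y,2\rho)\gtrsim\rho\,l^{-1/2}$. ∎

Let $\alpha\in C^t(\overline D)$, let $\chi$ be smooth, and write $\odot$ for the symmetrised tensor product. Then
$$b_\alpha(\chi w,v)-b_\alpha(w,\chi v)=\langle\alpha\,w\odot\nabla\chi,e(v)\rangle-\langle\alpha\,e(w),v\odot\nabla\chi\rangle.$$
Since $t/2<1/2$, the gradient maps $H^{1-t/2}(D)$ into the dual of $H^{t/2}(D)$. Multiplication by $\alpha$ is bounded on $H^{t/2}(D)$. Therefore
$$|b_\alpha(\chi w,v)-b_\alpha(w,\chi v)|\lesssim\|\alpha\|_{C^t}\|\chi\|_{C^2}\|w\|_{H^1(D\cap\operatorname{supp}\chi)}\|v\|_{H^{1-t/2}}.\tag{4.4}$$
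Square-integrable body forces and line loads are also bounded on $H^{1-t/2}(D)$, by the trace theorem.

**Lemma 4.5.** *Let $1/2\le\alpha\le2$ and $H=\|\alpha\|_{C^t}$. If $w\in V$ satisfies $|b_\alpha(w,v)|\le\|v\|_{H^{1-t/2}}$ for all $v\in V$, then $\|w\|_{H^{1+s}}\lesssim H$.*

*Proof.* We follow [14]. Clearly $\|w\|_{H^1}\lesssim1$. By (4.4), a fixed partition of unity and symmetry, we may assume that $w$ vanishes near the top and right sides, and that $|b_\alpha(w,v)|\lesssim H\|v\|_{H^{1-t/2}}$. Extend $w$ by zero to the upper half-plane.

For small $\xi$ pointing left or up, $w_\xi=w(\cdot+\xi)$ belongs to $V$. A change of variables gives $b_\alpha(w_\xi,w_\xi)\le b_\alpha(w,w)+CH|\xi|^t$. Thus
$$\begin{aligned}\|w_\xi-w\|_{H^1}^2&\lesssim b_\alpha(w_\xi,w_\xi)-b_\alpha(w,w)-2b_\alpha(w,w_\xi-w)\\&\lesssim H|\xi|^t+H\|w_\xi-w\|_{H^{1-t/2}}.\end{aligned}$$
Suppose that $\|w\|_{H^{1+q}}\lesssim H$ on the half-plane, where $0\le q<t/2$. Then the right-hand side is $\lesssim H^2|\xi|^{q+t/2}$. The characterisation of Besov spaces by coordinate differences gives $\|w\|_{H^{1+q'}}\lesssim H$ for all $q'<(q+t/2)/2$. Starting from $q=0$, finitely many steps reach $s<t/2$. ∎

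We apply this lemma locally on $\mathcal G$. Let $\alpha_y$ be $a/a(y)$ composed with the nearest-point projection onto $\overline{B(y,4r)}$. Then $1/2\le\alpha_y\le2$ and $\|\alpha_y\|_{C^t}\le1/r$. Take a cutoff $\chi$ supported in $\square(y,4r)$ and equal to one on $\square(y,3r)$. By (4.2), (4.4) and Lemma 4.5, there is a rigid motion $z_0$ with
$$\|\chi(z_\Phi-z_0)\|_{H^{1+s}}\lesssim_r\|e(z_\Phi)\|_{B(y,4r)}+[\Phi]_{y,4r}/a(y).\tag{4.5}$$

#### 4.2.3. Error in a linear functional

Let $h\le\varepsilon$, and let $\tilde a$ be any measurable function with $|\tilde a/a-1|\le\varepsilon$. Let $\tilde u\in V_h$ be the finite element solution with coefficient $\tilde a$ and load $F$.

Fix a grid $\mathcal Y\subset\overline D$ of $O(r^{-2})$ points, and a partition of unity $\chi_y\in C_c^\infty(\square(y,r))$, $y\in\mathcal Y$, on $\overline D$ with $\|\chi_y\|_{C^2}\lesssim r^{-2}$. Put
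$$\mathcal E(y)=\|e(u-\tilde u)\|_{B(y,2r)},\qquad d(y)=\mathcal E(y)+E(y,4r).$$

**Proposition 4.6.** *On $\mathcal G$, every $\Phi\in V^*$ satisfies*
$$|\Phi(u-\tilde u)|\lesssim_r\sum_{y\in\mathcal Y}d(y)\min\Big\{\varepsilon^s\Sigma_{\{\Phi\}}(y,4r),\ \varepsilon^{2s}\big(\Sigma_{\{\Phi\}}(y,4r)+[\Phi]_{y,4r}\big)\Big\}.$$

*Proof.* Let $\mathcal R(v)=F(v)-b_a(\tilde u,v)$. On $V_h$, this residual equals $b_{\tilde a-a}(\tilde u,\cdot)$. We first show that
$$|\mathcal R(\chi_yv)|\lesssim_r\varepsilon^sa(y)d(y)\|v\|_{H^1}\qquad\text{for all }v\in V.\tag{4.6}$$
Divide $a$, $\tilde a$ and $F$ by $a(y)$, and drop the index $y$. By Lemma 4.4, $[F]_{y,2r}\lesssim d$. Hence $|\mathcal R(v)|\lesssim_rd\|v\|_{H^1}$ for $v$ supported in $\square(y,2r)$.

Let $I_h$ be the nodal interpolant. Its error on a rectangle is controlled by the pure second derivatives, which vanish for bilinear functions. Every continuous piecewise bilinear $v_h$ therefore satisfies
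$$\|\chi v_h-I_h(\chi v_h)\|_{H^1}\lesssim_rh\|v_h\|_{H^1(B(y,2r))}.$$
Splitting off $I_h(\chi v_h)$ gives $|\mathcal R(\chi v_h)|\lesssim_r\varepsilon d\|v_h\|_{H^1}$ for $v_h\in V_h$.

Let $\bar u$ be $\tilde u$ minus its rigid motion from (4.2) on $B(y,2r)$. Define $w\in V$ by
$$b_\alpha(w,v)=F(\chi v)+b_\alpha(\chi\bar u,v)-b_\alpha(\bar u,\chi v)\qquad\text{for all }v\in V.$$
By (4.4) and Lemma 4.5, $\|w\|_{H^{1+s}}\lesssim_rd$. The function $w'=w-\chi\bar u$ satisfies $b_\alpha(w',v)=\mathcal R(\chi v)$. Approximating $w$ and $\chi\bar u$ separately, we find $v_h\in V_h$ with $\|w'-v_h\|_{H^1}\lesssim_r\varepsilon^sd$. Consequently,
$$\|w'\|_{H^1}^2\lesssim b_\alpha(w',w'-v_h)+\mathcal R(\chi v_h)\lesssim_r\varepsilon^sd\|w'\|_{H^1}+\varepsilon^{1+s}d^2.$$
Thus $\|w'\|_{H^1}\lesssim_r\varepsilon^sd$, which proves (4.6).

Now let $z=z_\Phi$, and let $J_h$ be the Scott–Zhang operator [18]. It is local and $H^1$-stable, maps $V$ into $V_h$, and reproduces rigid motions. We have
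$$\Phi(u-\tilde u)=\mathcal R(z)=\mathcal R(J_hz)+\sum_y\mathcal R\big(\chi_y(z-J_hz)\big).$$
By (4.2), the first term is $\lesssim\varepsilon\sum_yd(y)\Sigma_{\{\Phi\}}(y,4r)$ in modulus. The norm $\|z-J_hz\|_{H^1(B(y,2r))}$ is $\lesssim\|e(z)\|_{B(y,4r)}$. It is also $\lesssim_rh^s$ times the right-hand side of (4.5). To conclude, apply (4.6) to $z-J_hz$ multiplied by a cutoff supported in $\square(y,2r)$ and equal to one on $\square(y,r)$. ∎

### 4.3. Anti-concentration of observations

Let $P$ be the orthogonal projection onto $\{\sqrt a\,e(v):v\in V\}$ for the inner product $\langle\cdot,\cdot\rangle$. We call $z_\Phi$ *$A$-balanced* at $(y,\rho)$ if
$$0<\|a\,e(z_\Phi)\|_{B(y,4\rho)}+[\Phi]_{y,4\rho}\le A\|a\,e(z_\Phi)\|_{B(y,\rho)}.$$

The first derivative of $\Phi(u)$ with respect to $a$ vanishes where $e(u)$ and $e(z_\Phi)$ are orthogonal. The next lemma will show that the second derivative is then definite on a suitable plane. It assumes nothing about the contrast of $a$ outside a small square.

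**Lemma 4.7.** *For every $A$ there are $c>0$ and a finite set of pairs of functions in $C_c^\infty((-2,2)^2)$, bounded by one, with the following property. Suppose that $\rho\le c$, that $|a/a(y)-1|\le c$ on $B=B(y,4\rho)$, and that $u$ and $z_\Phi$ are $A$-balanced at $(y,\rho)$. Put $U=\sqrt a\,e(u)$ and $Z=\sqrt a\,e(z_\Phi)$. Then one of the pairs, composed with $x\mapsto(x-y)/\rho$, gives $\psi_1,\psi_2\in C_c^\infty(B)$ such that, for one choice of sign,*
$$\pm\langle\eta Z,(I-P)\eta U\rangle\ge c|\xi|^2\|U\|_B\|Z\|_B\qquad\text{for all }\eta=\xi_1\psi_1+\xi_2\psi_2.$$

*Proof.* Consider the pairs $(\chi\cos(k\,n\cdot x),\chi\sin(k\,n\cdot x))$. Here $k\in\mathbb N$, the unit vector $n$ has rational angle, and $\chi$ is a standard bump in $(-2,2)^2$ with rational centre and radius. Enumerate these pairs. If the lemma fails, then for each $j$ there is a counterexample for $c=1/j$ and the first $j$ pairs. Rescale it so that $y=0$, $\rho=1$, $a(0)=1$ and $\|U_j\|_B=\|Z_j\|_B=1$.

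*Step 1: passage to a limit.* Along a subsequence, the distances from the origin to the sides of the rescaled beam converge in $[0,\infty]$. At most one horizontal and one vertical side stay at finite distance. After translations tending to zero, the beam therefore meets $(-3,3)^2$ in a fixed rectangle $D_3$. Put $D_2=D_3\cap(-2,2)^2$.

Subtract rigid motions as in (4.2). The displacements $u_j$ are then bounded in $H^1(D_3)$, and their local loads are bounded by the balance condition. Along a subsequence, $u_j\to u_\infty$ weakly in $H^1(D_3)$ and strongly in $L^2(D_3)$ and $L^2(\partial D_3)$. Test the equation with $\chi_0^2(u_j-u_\infty)$, where $\chi_0\in C_c^\infty((-3,3)^2)$ equals one on $(-2,2)^2$. This shows that $U_j\to U_\infty=e(u_\infty)$ strongly in $L^2(D_2)$. The balance condition then gives $U_\infty\neq0$.

The limit solves the Lamé system with constant coefficients and constant body force, so it is real analytic in $D_2$. The same holds for the limit $Z_\infty$ of $Z_j$. Hence there is a point $x_0\in D_2$ at which both $U_\infty$ and $Z_\infty$ are nonzero.

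*Step 2: choice of direction.* The orthogonal complement of $\{n\odot p:p\in\mathbb R^2\}$ in the symmetric matrices is spanned by $S_n=\mathbb C^{-1}(n^\perp\otimes n^\perp)$. If $P_n$ is the projection onto $S_n$, then
$$(Z_\infty,P_nU_\infty)=\frac{(n^\perp\cdot Z_\infty n^\perp)(n^\perp\cdot U_\infty n^\perp)}{(S_n,S_n)}.$$
At $x_0$, this vanishes for only finitely many $n$. We can therefore fix $n$, and $\chi$ supported in $D_2$, such that
$$I_0=\int\chi^2(Z_\infty,P_nU_\infty)\neq0.$$

*Step 3: oscillation.* For $|\xi|=1$ we have $\eta=\chi\cos(k\,n\cdot x+\phi)$ for some phase $\phi$. Write $U_\infty=n\odot p+qS_n$ with $p$ and $q$ smooth. Define
$$v=k^{-1}\chi p\sin(k\,n\cdot x+\phi),\qquad S=\operatorname{cof}\nabla^2(-k^{-2}q\eta).$$
Then $e(v)=\eta\,n\odot p+O(1/k)$ and $\mathbb C^{-1}S=\eta qS_n+O(1/k)$.

The field $\sqrt{a_j}\,e(v)$ lies in the range of $P$. The field $a_j^{-1/2}\mathbb C^{-1}S$ lies in its kernel, because $S$ is symmetric, divergence-free and compactly supported. Since $a_j\to1$ on $D_2$ and $\|I-P\|\le1$, we obtain in $L^2$
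$$(I-P)\eta U_j=\eta P_nU_\infty+O(1/k)+o(1)\qquad(j\to\infty).$$
As $k\to\infty$, we have $\int\eta^2(Z_\infty,P_nU_\infty)\to I_0/2$, uniformly in $\phi$. For a large fixed $k$, this pair thus works with $c=|I_0|/4$ for all large $j$. The vanishing translations in Step 1 do not affect this. We have reached a contradiction. ∎

**Lemma 4.8.** *Let $\psi=(\psi_1,\dots,\psi_n)$, $n\le2$, have entries of Cameron–Martin norm at most $1/\omega$. Suppose a Borel set $\mathcal A\subset C(\overline D)$ satisfies*
$$\big|\{\xi\in[-2\omega,2\omega]^n:g+\xi\cdot\psi\in\mathcal A\}\big|\le\beta\qquad\text{for every }g\in\mathcal A.$$
*Then $\mathbb P(\mathcal A)\le e^2\beta(2\omega)^{-n}$.*

*Proof.* For any path $g$, the set of $\xi\in[-\omega,\omega]^n$ with $g+\xi\cdot\psi\in\mathcal A$ has measure at most $\beta$. Indeed, if it is nonempty, we can recentre at one of its points. For $\xi$ in this cube, the Cameron–Martin formula and the inequality $\cosh\ge1$ give
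$$\mathbb P(g+\xi\cdot\psi\in\mathcal A)+\mathbb P(g-\xi\cdot\psi\in\mathcal A)\ge2e^{-2}\,\mathbb P(\mathcal A).$$
Integrate over $\xi$. ∎

**Proposition 4.9.** *Fix $c_1,C_1>0$. Let $y\in\overline D$, $R\ge r$ and $\varepsilon^{-c_1}R\le R'\le4r^{1/2}$. Let $\mathscr F$ be a deterministic family, bounded in $V^*$ by a fixed constant and tame at $(y,\rho)$ for all $\rho\le R'$. For small $\varepsilon$ and all $\lambda\ge1$,*
$$\mathbb P\Big(\mathcal G\cap\big\{E(y,R)\,\Sigma_{\mathscr F}(y,R)>\lambda(|u|_{\mathscr F}+\varepsilon^{C_1})\big\}\Big)\le\frac{r^{-2\nu-3}}\lambda.$$

*Proof.* Let $\mathcal A$ be the open set of paths satisfying the inequality in braces. Fix $g\in\mathcal A\cap\mathcal G$.

*Step 1: choice of scale.* For radii between $R$ and $R'$, the product $E\,\Sigma_{\mathscr F}$ lies between $\varepsilon^{C_1}$ and $C\varepsilon^{-2K}$. There are $\gtrsim\log(1/\varepsilon)$ radii $\rho=8^jR$ with $8\rho\le R'$. For one of them, the product grows by at most a fixed factor from $\rho$ to $8\rho$. Both factors are nondecreasing, so the same holds for each of them.

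Choose $\Phi\in\mathscr F$ attaining at least half of $\Sigma_{\mathscr F}(y,\rho)$. By tameness and Lemma 4.4, both $z_\Phi$ and $u$ are $A$-balanced at $(y,\rho)$, with $A$ independent of $\varepsilon$ and $g$. Take $B,U,Z,\psi_1,\psi_2$ from Lemma 4.7. Then
$$S:=\|U\|_B\|Z\|_B\gtrsim E(y,4\rho)\Sigma_{\mathscr F}(y,4\rho).$$

*Step 2: local perturbations.* Let $\psi$ be either the pair $(\psi_1,\psi_2)$ or a single product $\psi_i\psi_j$. Its entries have Cameron–Martin norm $\lesssim r^{-\nu}$, so Lemma 4.8 applies with $\omega=r^{\nu+1}$.

For $|\xi|_\infty\le2\omega$, replace $g$ by $g+\xi\cdot\psi$. This multiplies $a$ by $1+m_\xi$, where $m_\xi$ is supported in $B$ and $|m_\xi|\le1/2$. The new displacement $u_\xi$ satisfies
$$\sqrt a\,e(u_\xi)=(I+Pm_\xi)^{-1}U.$$
Hence $\|\sqrt a\,e(u_\xi)\|_B\le2\|U\|_B$, and the same holds for every other load. With $G(\xi)=\Phi(u_\xi)$, it follows that
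$$g+\xi\cdot\psi\in\mathcal A\quad\Longrightarrow\quad|G(\xi)|\lesssim S/\lambda.\tag{4.7}$$
Moreover,
$$G(\xi)=G(0)-\langle Z,m_\xi(I+Pm_\xi)^{-1}U\rangle.$$
The last term involves $U$ and $Z$ only on $B$. By (4.1), the derivatives of $G$ of orders one to three are therefore $\lesssim\Lambda^3S$ on the cube.

*Step 3: the sublevel set.* Suppose first that $|\langle Z,\psi_i\psi_jU\rangle|\ge\Lambda^{-5}S$ for some $i,j$, and take $\psi=\psi_i\psi_j$. We have $G'(0)=-\langle Z,\tau'(g)\psi U\rangle$, where $\tau'(g)\ge1/\Lambda$ is nearly constant on $B$. Since $\omega$ is smaller than every negative power of $\Lambda$, we get $|G'|\gtrsim\Lambda^{-6}S$ on the whole interval. The parameters allowed by (4.7) then have measure $\lesssim\Lambda^6/\lambda$.

Otherwise take $\psi=(\psi_1,\psi_2)$ and $\eta=\xi\cdot\psi$. The quadratic Taylor term of $G$ at zero is
$$\tfrac12\big\langle Z,(\tau'(g)^2-\tau''(g))\eta^2U\big\rangle-\big\langle\tau'(g)\eta Z,(I-P)\tau'(g)\eta U\big\rangle.$$
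Freeze $\tau'(g)$ and $\tau''(g)$ at $y$, which causes a negligible error. The first term is $O(\Lambda^{-3}S|\xi|^2)$. By Lemma 4.7, the second has a fixed sign and modulus $\gtrsim\Lambda^{-2}S|\xi|^2$. Thus $G$ or $-G$ has Hessian $\gtrsim\Lambda^{-2}S$ on the whole square.

Use polar coordinates about the minimiser of this convex function on the square. At radius $\varrho$, the radial derivative is $\gtrsim\Lambda^{-2}S\varrho$. Integrating along rays shows that the parameters allowed by (4.7) have area $\lesssim\Lambda^2/\lambda$.

*Step 4: averaging.* As $g$ varies, only $O(\log(1/\varepsilon))$ deterministic choices of $\psi$ occur. For each of them, consider the paths $g\in\mathcal A\cap\mathcal G$ for which $\{|\xi|_\infty\le2\omega:g+\xi\cdot\psi\in\mathcal A\}$ has measure at most $C\Lambda^6/\lambda$. These sets are Borel, and by Step 3 they cover $\mathcal A\cap\mathcal G$. Lemma 4.8 gives
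$$\mathbb P(\mathcal A\cap\mathcal G)\lesssim\log(1/\varepsilon)\Lambda^6\omega^{-2}/\lambda,$$
which is at most $r^{-2\nu-3}/\lambda$ for small $\varepsilon$. ∎

### 4.4. Relative convergence of PDE solution

The next theorem takes the place of strong convergence. The random variable $\mathcal K$ acts as a truncated condition number.

**Theorem 4.10.** *Let $T$ satisfy (2.1), and let $\delta>0$. For every $\varepsilon\in(0,1/2)$ and every $N$, there is a random variable $\mathcal K=\mathcal K(g)$ with $\mathbb E\mathcal K\lesssim\varepsilon^{-\delta}$ such that*
$$\min\left\{1,\frac{\|u-\tilde u\|_{H^1}}{\|u\|_{H^1}}\right\}\le\varepsilon^{1/2}\mathcal K,\qquad\min\left\{1,\frac{\|\Pi u-\Pi'\tilde u\|_\Gamma}{1+\|\Pi u\|_\Gamma}\right\}\le\varepsilon\mathcal K.$$
*These bounds hold simultaneously for all finite element solutions $\tilde u$ with $h\le\varepsilon$ and $|\tilde a/a-1|\le\varepsilon$, and for all coarsenings $\Pi'$ that equal $\Pi$ or have blocks of length at most $\varepsilon$.*

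*Proof.* The choice $\mathcal K=1/\varepsilon$ always gives both inequalities. We use it outside $\mathcal G$ and when $\varepsilon$ is not small. From now on we work on $\mathcal G$.

*Step 1: the condition number.* Put $J=\lceil3K/\gamma\rceil+1$ and $R_j=4r^{1-j/(2J+2)}$ for $0\le j\le J+1$. For $x\in\mathcal Y$, let $\mathscr F_x$ consist of the loads $v\mapsto\langle S,e(v)\rangle$ with $S$ supported in $B(x,2r)$ and $\|S\|_D\le1$. Write $\Sigma_x=\Sigma_{\mathscr F_x}$. Then $|u|_{\mathscr F_x}=E(x,2r)$, and the energy estimate gives
$$\Sigma_x(y,\rho)\lesssim(a(y)/a(x))^{1/2}.\tag{4.8}$$
Let $X\ge1$ be the smallest number such that, for all $x,y\in\mathcal Y$ and $j<J$,
$$E(y,R_j)\Sigma_x(y,R_j)\le X\big(E(x,R_{j+1})+r^J\big),\tag{4.9}$$
$$E(y,R_J)\Sigma_{\mathscr O}(y,R_J)\le X\big(1+\|\Pi u\|_\Gamma\big).\tag{4.10}$$

If $|x-y|_\infty\le R_{j+1}/2$, then $B(y,R_j)\subset B(x,R_{j+1})$, and (4.8) gives (4.9) with a constant in place of $X$. Otherwise the loads in $\mathscr F_x$ vanish on $\square(y,R_{j+1}/4)$, so Proposition 4.9 applies with $R=R_j$ and $R'=R_{j+1}/4$. By Lemma 4.4, it also applies to (4.10), with $R'=R_{J+1}$. A union bound yields
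$$\mathbb P(\mathcal G\cap\{X>\lambda\})\lesssim r^{-2\nu-7}/\lambda\qquad\text{for }\lambda\ge1.\tag{4.11}$$

*Step 2: local errors.* Apply Proposition 4.6 to the loads in $\mathscr F_x$. Using its first bound near $x$ and its second bound elsewhere, we get
$$\mathcal E(x)\lesssim_r\varepsilon^s\sum_{|y-x|_\infty<6r}d(y)+\varepsilon^{2s}\sum_yd(y)\Sigma_x(y,4r).\tag{4.12}$$
Consider the statement
$$\mathcal E(x)\le E(x,R_j)+r^j\varepsilon^{-K}a(x)^{-1/2}\qquad\text{for all }x\in\mathcal Y.\tag{H$_j$}$$
It holds for $j=0$, since $u$ and $\tilde u$ have energy norms $\lesssim\varepsilon^{-K/2}$. Suppose it holds for some $j<J$, and insert it in (4.12). Bound the terms containing $E$ by (4.9) and the other terms by (4.8). Since $r^J\le r^j\varepsilon^{-K}a(x)^{-1/2}$, this gives
$$\mathcal E(x)\le\Theta\big(E(x,R_{j+1})+r^j\varepsilon^{-K}a(x)^{-1/2}\big),\qquad\Theta=r^{-C_0}(\varepsilon^s+\varepsilon^{2s}X),\tag{4.13}$$
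with $C_0$ independent of $\gamma$.

Assume for now that $\Theta\le r$. Then (H$_{j+1}$) follows, so (4.13) holds for $j=J-1$. By the choice of $J$,
$$\mathcal E(x)\le\Theta\big(E(x,R_J)+\varepsilon^K\big).$$
Summing over $x$ and using (4.3), we obtain
$$\|u-\tilde u\|_{H^1}\lesssim_r\varepsilon^sX\|u\|_{H^1}.\tag{4.14}$$
We also have $d(y)\le2E(y,R_J)+\varepsilon^K$. Apply the second bound of Proposition 4.6 to the loads in $\mathscr O$. By tameness, (4.3) and (4.10),
$$\|\Pi(u-\tilde u)\|_\Gamma\lesssim_r\varepsilon^{2s}X(1+\|\Pi u\|_\Gamma).\tag{4.15}$$

*Step 3: coarsening the data.* Suppose $\Pi'\ne\Pi$, so that $h_{\rm px}\le\varepsilon\le r$. If $\square(y,r)$ meets $\Gamma$, then Lemma 4.4 and (4.10) give $E(y,8r)\lesssim_rX(1+\|\Pi u\|_\Gamma)$. By (4.5) and the trace theorem, the same bound holds for the $H^t$ norm of $u$ on $\Gamma\cap\square(y,3r)$, up to a rigid motion. The $H^t$ norm of that rigid motion on this segment is $\lesssim_r$ its $L^2$ norm. Summing over $y$ gives
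$$\|u-\Pi'u\|_\Gamma\lesssim\varepsilon^t\|u\|_{H^t(\Gamma)}\lesssim_r\varepsilon^t\big(X(1+\|\Pi u\|_\Gamma)+\|u\|_\Gamma\big).$$
Since $\|u\|_\Gamma\le\|\Pi u\|_\Gamma+\|u-\Pi'u\|_\Gamma$, the last term can be absorbed when $\gamma$ is small. Furthermore $t>2s$, and
$$\|\Pi u-\Pi'\tilde u\|_\Gamma\le\|u-\Pi'u\|_\Gamma+\|\Pi(u-\tilde u)\|_\Gamma.$$
Hence the bound (4.15) also holds for $\|\Pi u-\Pi'\tilde u\|_\Gamma$.

*Step 4: conclusion.* On $\mathcal G$, set $\mathcal K=\min\{1/\varepsilon,r^{-C}\varepsilon^{2s-1}X\}$, with $C$ large and independent of $\gamma$. If $\Theta\le r$, the two claimed inequalities follow from Steps 2 and 3.

Take $\gamma$ so small that $r^{-C_0}\varepsilon^s\le r/2$. If $\Theta>r$, then $\varepsilon^{2s}X\ge r^{C_0+1}/2$. In that case $\mathcal K=1/\varepsilon$, and the inequalities are trivial.

Finally, integrating (4.11) up to $\lambda=1/\varepsilon$ gives
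$$\mathbb E\mathcal K\lesssim1+r^{-C-2\nu-7}\varepsilon^{2s-1}\log(1/\varepsilon).$$
Choose $s$ close to $1/2$, and then $\gamma$ small. ∎

The power of $\varepsilon$ in the second inequality cannot be raised for this class of perturbations. Indeed, $\tilde a=(1+\varepsilon)a$ gives $\tilde u\to u/(1+\varepsilon)$ as $h\to0$.

### 4.5. Cost of multilevel MCMC estimator

We make two assumptions on the quantity of interest.

- **A1.** For every $p<\infty$, the moments $\mathbb E_\pi|Q|^p$ and $\mathbb E_{\pi_\ell}|Q_\ell|^p$ are bounded uniformly in $\ell$.
- **A2.** For every $\delta>0$, we have $\mathbb E_\pi\min\{1,|Q-Q_\ell|\}\lesssim\Delta_\ell^{1-\delta}$.

**Theorem 4.11.** *Let $T$ satisfy (2.1). In particular, $T$ may be $T_\varphi$ with any $\varphi\in[0,1]$, and $\kappa,\sigma>0$ are arbitrary. For every $\delta>0$,*
$$d_{\rm TV}(\pi,\pi_\ell)\lesssim\Delta_\ell^{1-\delta},\qquad\Pr(\theta'\text{ is rejected on level }\ell)\lesssim\Delta_{\ell-1}^{1-\delta}.$$
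*Under A1 and A2,*
$$|\mathbb E_{\pi_\ell}Q_\ell-\mathbb E_\pi Q|\lesssim\Delta_\ell^{1-\delta},\qquad\operatorname{Var}Y_\ell\lesssim\Delta_{\ell-1}^{1-\delta}.$$
*Assumptions A1 and A2 hold for spatial averages of $a$ over fixed subdomains and for Lipschitz functions of $\Pi u$, with $Q_\ell$ computed from $a_\ell$ and $\Pi_\ell u_\ell$ respectively. The constants are uniform in $\varphi$ and $N$.*

*Proof.* By (2.1), Lemma 4.2 and the Hölder continuity of $g$, every $L^p$ norm of $\|\log(a_\ell/a)\|_\infty$ is $\lesssim\Delta_\ell^{1-\delta/2}$. Put $\varepsilon=\Delta_\ell^{1-\delta}$, which we may assume to be small. By Markov's inequality, $|a_\ell/a-1|\le\varepsilon$ outside an event of probability $\lesssim\varepsilon$. After renaming $\delta$, Theorem 4.10 gives
$$\mathbb E\,\mathrm{err}_\ell\lesssim\Delta_\ell^{1-\delta},\qquad\mathrm{err}_\ell=\min\left\{1,\frac{\|\Pi u-\Pi_\ell u_\ell\|_\Gamma}{1+\|\Pi u\|_\Gamma}\right\}.\tag{4.16}$$

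*Posterior.* The function $(1+\|o\|_\Gamma)\|\nabla\Psi(o)\|_\Gamma$ is bounded. If $\mathrm{err}_\ell\le1/2$, the mean value theorem therefore gives $|\mathcal L-\mathcal L_\ell|\lesssim\mathrm{err}_\ell$. Otherwise this bound follows from $0\le\Psi\le1$. Thus $\mathbb E|\mathcal L-\mathcal L_\ell|\lesssim\Delta_\ell^{1-\delta}$.

With probability at least $1/2$, the fields $g$ and $g_{M_\ell}$ are bounded by a fixed constant, and then $u$ and $u_\ell$ are bounded in $V$. Hence $\mathbb E\mathcal L\gtrsim1$ and $\mathbb E\mathcal L_\ell\gtrsim1$. The total variation bound follows.

*Rejection rate.* Let $\mathbb E_0$ refer to the pair $(\theta,\theta')$ generated with both posteriors replaced by the prior. Both of its marginals are $\mathbb P$. The actual pair has density proportional to $\mathcal L_\ell(\theta)\mathcal L_{\ell-1}(\theta')$ with respect to this law. By (3.1), the rejection probability is
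$$\frac{\mathbb E_0\big(\mathcal L_\ell(\theta)\mathcal L_{\ell-1}(\theta')-\mathcal L_\ell(\theta')\mathcal L_{\ell-1}(\theta)\big)_+}{\mathbb E\mathcal L_\ell\;\mathbb E\mathcal L_{\ell-1}}\lesssim\mathbb E|\mathcal L_\ell-\mathcal L_{\ell-1}|\lesssim\Delta_{\ell-1}^{1-\delta}.$$

*Bias and variance.* If $W$ has bounded moments of all orders, Hölder's inequality gives
$$\mathbb E(|W|+W^2)\lesssim\big(\mathbb E\min\{1,|W|\}\big)^{1-\delta}.\tag{4.17}$$
For the bias, apply this to $W=Q(\vartheta)-Q_\ell(\theta)$, where $(\vartheta,\theta)$ is a maximal coupling of $\pi$ and $\pi_\ell$. For the variance, apply it to $W=Y_\ell$, using
$$\mathbb E\min\{1,|Y_\ell|\}\le\Pr(\text{rejection})+\mathbb E_{\pi_\ell}\min\{1,|Q_\ell-Q_{\ell-1}|\}.$$
In both cases A1 bounds the moments. The right-hand side of (4.17) is controlled by A2 and the bounds already proved.

*Examples.* For Lipschitz functions of $\Pi u$, A1 and A2 follow from (4.16), because $(1+\|o\|_\Gamma)^p\Psi(o)$ is bounded. For averages of $a=T_\varphi(g)$, they follow from Lemma 4.2, the Hölder continuity of $g$, and the polynomial growth of $T_\varphi$ and $T_\varphi'$. For other $T$ satisfying (2.1), this example is asserted only when $T$ has polynomial growth. ∎

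**Remark 4.12.** With $R_\ell\asymp h_\ell^{-2}$ elements, the bias and variance bounds are conditions M1 and M2 of [1, 2], with
$$\alpha=\beta=\tfrac12-\delta,\qquad\alpha'=\beta'=\tfrac\nu2-\delta.$$
These are the exponents stated in [1] for $\varphi>0$. The complexity theorem there has two further conditions, which we do not prove. Condition M3 asks that the average of $n$ samples of $Y_\ell$ has mean squared error $\lesssim\operatorname{Var}Y_\ell/n$. Condition M4 asks that one sample costs $\lesssim R_\ell^{\gamma'}$, where we take $\gamma'\ge1$. Under these conditions, and with $M_\ell\gtrsim R_\ell^{\alpha/\alpha'}$, a root mean squared error $\mathrm{tol}$ is reached at cost $O(\mathrm{tol}^{-1-2\gamma'-\delta})$, also for $\varphi=0$.

## 5. Conclusion

For the clamped beam, regularising the Gamma field is necessary for strong convergence of order $p>\kappa/\sigma^2$. It is not necessary for the convergence of the posterior or of the multilevel corrections, whose rates hold uniformly down to $\varphi=0$.

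The proof uses only the growth conditions (2.1), so the posterior bounds also cover other transformations with a power-law lower tail. Its constants are not explicit, because Lemma 4.7 relies on compactness. Point observations and the mixing of the chains are not treated.
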